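# The exact sure screening threshold of the fused Kolmogorov filter and the price of unknown quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mai and Zou (2015) proved sure screening for the fused Kolmogorov filter under a gap condition and a continuity condition. We remove the continuity condition, weaken the gap condition, and find the smallest gap at which sure screening is possible, including its constant. For their recommended slicing, at most $n$ retained variables, and $\log n\ll\log p\ll n/\log n$, this gap is asymptotically $\sqrt{\log n\log p/(3n)}$. Above it the filter succeeds under arbitrary dependence among the covariates, and below it every procedure fails in the worst case. When the number of slices is of order $\log p$ or larger, slicing at sample quantiles is strictly worse than slicing at population quantiles. We determine the minimax rate for this loss and attain it by merging several short lists of variables.

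## 1. Introduction

Suppose that we observe $n$ independent copies of a continuously distributed response $Y$ and covariates $\mathbf X=(X_1,\dots,X_p)^{\mathrm T}$. Let $\mathbf D$ index the covariates on which the conditional law of $Y$ given $\mathbf X$ depends. A screening procedure returns at most $d$ indices. It has the sure screening property [Fan and Lv (2008)] if these include $\mathbf D$ with probability tending to one.

The fused Kolmogorov filter [Mai and Zou (2015)] extends the binary Kolmogorov filter [Mai and Zou (2013)]. It cuts the response into slices, compares the slices by Kolmogorov–Smirnov statistics, and adds the results over $N$ partitions. Its main theorem gives sure screening when a gap $\Delta_{\mathbf S}$ between population scores satisfies
$$
\Delta_{\mathbf S}\gg\sqrt{\frac{\log n\,\log(pN\log n)}{n}},\tag{1}
$$
provided that the law of each $X_j$ given $Y=y$ varies slowly with $y$.

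Later work has changed the statistic or the setting. The fused mean-variance filter [Yan and Tang (2016)] allows more slices but keeps a similar continuity condition. The closest result is that of Kim and Shin (2017). They avoid the continuity condition by using a different, cumulative score, and need a gap of larger order than $\sqrt{\log(pn)/n}$ in that score. For $G$ known classes of equal size, Jha et al. (2026) obtain a sufficient gap of about $\sqrt{8G\log(Gp)/n}$. These are sufficient conditions. They do not identify the smallest workable gap or the cost of estimating the slices.

We answer both questions. The noise of the fused statistic is governed by an effective number of slices $\Gamma$, the average of $\min(G_i,G_k)$ over pairs of partitions with $G_i$ and $G_k$ slices. With $s$ important variables, the threshold is
$$
\sqrt{\frac{\Gamma}{n}}\left(\sqrt{\log s}+\sqrt{\log\frac{p-s}{d-s+1}}\right).
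$$
Theorem 1 is a finite-sample guarantee with this leading term. Theorem 2 shows that no procedure improves its constant. Theorem 3 treats the partitions into $3,\dots,L$ slices. There, estimating the quantiles adds a term of order $L/\sqrt n$ for the original filter, while the best possible order is $L/\sqrt{n\log(ed/s)}$.

Several ideas come from elsewhere. A sum of two square roots is the known boundary for Gaussian support recovery [Butucea et al. (2018)], and the reduction to ranking likelihood ratios appears in Gao and Stoev (2020). Zhu (2026) uses a list-decoding lower bound for screening in continuous-time regression. Our Lemma 2 is an analogue for order statistics of the quantization rate of Brownian motion [see Dereich and Scheutzow (2006)], proved with adaptive partitions in the manner of Birman and Solomjak (1967). Lemma 5 uses the fact that complete dependence can approximate independence [Kimeldorf and Sampson (1978)].

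Section 2 defines the filters, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Method

### 2.1. Motivation

Let $U=F_Y(Y)$, which is uniform on $(0,1)$, and let $I_{G,l}=((l-1)/G,l/G]$. Write $F_j(\cdot\mid\cdot)$ for conditional distribution functions of $X_j$. The population score for $G$ slices is
$$
K_j(G)=\max_{l,l'}\sup_x\,\bigl|F_j(x\mid U\in I_{G,l})-F_j(x\mid U\in I_{G,l'})\bigr|.
$$
For partitions with $G_1,\dots,G_N$ slices and $G_{\min}=\min_iG_i$, Mai and Zou assume the following.

**(C1)** For some $\mathbf S\supset\mathbf D$, $\ \Delta_{\mathbf S}=\min_i\{\min_{j\in\mathbf S}K_j(G_i)-\max_{j\notin\mathbf S}K_j(G_i)\}>0$.

**(C2)** $|F_j(x\mid y_1)-F_j(x\mid y_2)|\le\Delta_{\mathbf S}/8$ for all $j$ and $x$, whenever $y_1,y_2$ lie in an interval $[b_1,b_2)$ of $Y$-probability at most $2/G_{\min}$.

The second condition is much stronger than it looks.

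**Lemma 1.** *(a) If $G_{\min}\le14$, then (C1) and (C2) cannot both hold.*

*(b) If some pair $(X_j,Y)$ has a Gaussian copula with correlation $c$, $0<|c|<1$, then (C2) fails for every $G_{\min}$.*

The recommended slicing has $G_{\min}=3$. Thus the existing theorem covers neither that slicing nor the transformation normal models that illustrate it, and an analysis without (C2) is needed.

### 2.2. The oracle, fused and list filters

Fix integers $G_i\ge2$ with $G_i\log G_i\le n$, and weights $w_i\ge0$ that sum to one. The fused population score is $K_j=\sum_iw_iK_j(G_i)$.

Call a nondecreasing $v\in[0,1]^n$ a *position vector*. Given $v$ and $G$, put the observation with the $r$th smallest response in slice $l$ if $v_r\in I_{G,l}$, and in slice 1 if $v_r=0$. Let $\hat F^v_{j,G,l}$ be the empirical distribution function of $X_j$ in slice $l$, set equal to $1/2$ if the slice is empty. Define
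$$
\hat K_j^v=\sum_iw_i\max_{l,l'}\sup_x\bigl|\hat F^v_{j,G_i,l}(x)-\hat F^v_{j,G_i,l'}(x)\bigr|.
$$
Let $\hat{\mathbf D}^v(d)$ index the $d$ largest of these statistics, with ties broken arbitrarily.

The *oracle filter* $\hat{\mathbf D}(\mathrm{oracle})$ uses the unobserved order statistics $v_r=U_{(r)}$. The *fused Kolmogorov filter* $\hat{\mathbf D}$ uses $v_r=r/n$, and we write $\hat K_j$ for its statistic. With $w_i=1/N$ these are the two filters of Mai and Zou.

The vector $(r/n)$ is a single guess at $(U_{(r)})$. The best of several guesses is more accurate. Throughout, $C$ denotes a universal constant whose value may change.

**Lemma 2.** *For every integer $m\ge1$ and $\alpha\in(0,1)$, there is a set $\mathcal V$ of at most $m$ position vectors, depending only on $(n,m,\alpha)$, such that with probability at least $1-\alpha$,*
$$
\min_{v\in\mathcal V}\max_r|v_r-U_{(r)}|\le\frac{C}{\sqrt{\alpha n\log(em)}}.
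$$

The proof constructs $\mathcal V$. We cannot tell which guess is best, but screening does not require us to choose. The *list filter* returns
$$
\hat{\mathbf D}(\mathrm{list})=\bigcup_{v\in\mathcal V}\hat{\mathbf D}^v(\lfloor d/m\rfloor).
$$
This set has at most $d$ elements and depends on the data only through ranks.

## 3. Theory

### 3.1. Main theorem

Let $1\le s\le d<p$. We use one assumption.

**Regularity condition.**

**(C0)** There is a set $\mathbf S\supset\mathbf D$ with $|\mathbf S|=s$ such that $K_j-K_{j'}\ge\delta>0$ for all $j\in\mathbf D$ and $j'\notin\mathbf S$.

Condition (C1) implies (C0) with $\delta=\Delta_{\mathbf S}$, for any weights. Define
$$
\Gamma=\sum_{i,k}w_iw_k\min(G_i,G_k),\qquad \bar G=\sum_iw_iG_i,\qquad \Lambda=\sum_iw_i\sqrt{G_i\log G_i}.
$$
Both $\Gamma$ and $\Lambda$ are at most $\bar G$. Put
$$
\delta^*=\delta^*(d)=\sqrt{\frac\Gamma n}\left(\sqrt{\log s}+\sqrt{\log\frac{p-s}{d-s+1}}\right).
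$$

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Assume (C0), let $t\ge1$, and define*
$$
\delta(d,t)=\delta^*(d)+C_0\left\{\frac{\Lambda+\sqrt{\Gamma t}}{\sqrt n}+\frac{\bar G\{\log(sp/d)+t\}}{n}\right\}.
$$

*(1) If $\delta\ge\delta(d,t)$, then $\Pr\{\mathbf D\subset\hat{\mathbf D}(\mathrm{oracle})\}\ge1-3e^{-t}$.*

*(2) If $\delta\ge\delta(d,t)+C_0\bar G\sqrt{t/n}$, then $\Pr(\mathbf D\subset\hat{\mathbf D})\ge1-5e^{-t}$.*

*(3) If $m\le d/s$ and $\delta\ge\delta(\lfloor d/m\rfloor,t)+C_0\bar G/\sqrt{\alpha n\log(em)}$, then $\Pr\{\mathbf D\subset\hat{\mathbf D}(\mathrm{list})\}\ge1-3e^{-t}-\alpha$.*

**Remark 1.** Suppose that $G_i\le\lceil\log n\rceil$ and $p\ge n^c$ for a fixed $c>0$. Then part (2) gives sure screening under (C1) and (1) alone. Theorem 3(2) shows that this conclusion is false for the recommended slicing when $p\to\infty$ and $\log p=o(\log n)$. For large gaps, the failure exponent in part (2) has order $n\delta^2/\bar G^2$, which can be smaller than the exponent Mai and Zou state under (C2).

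### 3.2. Optimality

All parameters may now depend on $n$, and $n\to\infty$. Let $\mathcal P(s,\delta)$ be the class of laws satisfying (C0). The *worst-case success probability* at gap $\delta$ of a procedure $\tilde{\mathbf D}$ with $|\tilde{\mathbf D}|\le d$ is
$$
\inf_{P\in\mathcal P(s,\delta)}P(\mathbf D\subset\tilde{\mathbf D}).
$$
The procedure is *sure* at $\delta$ if this tends to one. It *attains the threshold* if it is sure at $(1+\varepsilon)\delta^*$ for every fixed $\varepsilon>0$.

**Theorem 2.** *Let $\lambda=\log(sp/d)$. Suppose that $d=o(p)$ and $\bar G^2\lambda=o(n\Gamma)$, and fix $\varepsilon\in(0,1)$.*

*(1) At gap $(1-\varepsilon)\delta^*$, the worst-case success probability of every procedure tends to zero, even if the law of $Y$ is known.*

*(2) The oracle filter attains the threshold if $\Lambda^2=o(\Gamma\lambda)$. The fused Kolmogorov filter attains it if $\bar G^2=o(\Gamma\lambda)$.*

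*(3) If $s=1$ and $\bar G^2=o(\Gamma\lambda)$, there are laws satisfying the stronger condition (C1), with $\Delta_{\mathbf S}=(1-\varepsilon)\delta^*$, under which $\Pr(\mathbf D\subset\hat{\mathbf D})\to0$.*

Now take equal weights on the partitions into $3,4,\dots,L$ slices. The recommended choice is $L=\lceil\log n\rceil$. Direct summation gives
$$
\bar G=\frac{L+3}{2},\qquad \Gamma=2+\frac{(L-1)(2L-3)}{6(L-2)}=\frac L3+O(1).
$$
Together with Theorem 2, this yields the threshold stated in the abstract. The next theorem includes the range where $L$ is not negligible compared with $\log p$.

**Theorem 3.** *For this slicing, suppose that $L=o(n^{1/4})$, $p\to\infty$, $L\log p=o(n)$, and $d\le p^{1-\kappa}$ for a fixed $\kappa\in(0,1)$. Put $\nu=\log(ed/s)$. In the list filter, take*
$$
m=\max\bigl\{1,\lfloor\min(d/(2s),e^{\sqrt L})\rfloor\bigr\}
$$
*and let $\alpha\to0$ sufficiently slowly.*

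*(1) The oracle filter attains the threshold if $\log L=o(\log p)$.*

*(2) The fused Kolmogorov filter attains the threshold if $L=o(\log p)$. If $\liminf L/\log p>0$, it is sure at $\delta$ if and only if $\sqrt n\,\delta/L\to\infty$. This equivalence also holds over the laws satisfying (C1) with $|\mathbf S|=s$ and $\Delta_{\mathbf S}\ge\delta$.*

*(3) The list filter attains the threshold if $L=o(\nu\log p)$. If $\liminf L/(\nu\log p)>0$, it is sure when $\sqrt{n\nu}\,\delta/L\to\infty$, and the worst-case success probability of every procedure tends to zero when $\sqrt{n\nu}\,\delta/L\to0$.*

**Remark 2.** Take $L=\lceil\log n\rceil$, $p=n^c$ with $c>1$, $d\le n$ and $s=o(d)$. The oracle and list filters both attain the threshold. The fused Kolmogorov filter is not sure at any fixed multiple of $\delta^*$.

**Remark 3.** With more slices, the three rates separate. For $L\asymp n^{1/5}$, $p=n^2$, $d=n$ and $s=1$, the critical gaps are as follows.

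| Procedure | Order of the critical gap |
|---|---|
| Oracle filter (optimal when $F_Y$ is known) | $n^{-2/5}\sqrt{\log n}$ |
| List filter (optimal when $F_Y$ is unknown) | $n^{-3/10}/\sqrt{\log n}$ |
| Fused Kolmogorov filter | $n^{-3/10}$ |

### 3.3. Comments on the regularity condition

Condition (C0) involves no moments, no smoothness and no restriction on dependence among the covariates. Theorem 1 therefore applies to the correlated transformation normal models for which Mai and Zou verify (C1).

Unlike (C1), condition (C0) allows an important variable to be invisible to some of the partitions, which is a reason to fuse them. Under (C1), fusion has no first-order advantage in the worst case. To see this, fix $G_{\min}$, suppose that $d=o(p)$ and $\lambda=o(n)$, and put all the weight on $G_{\min}$. The laws used to prove Theorem 2(1) then have $K_j(G)=\delta\,1(j\in\mathbf S)$ for every $G\ge G_{\min}$. Hence the exact minimax threshold under (C1) is $\delta^*$ with $\Gamma=G_{\min}$.

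One can keep all the partitions and still achieve this order. For $G_i=3,\dots,L$ and $w_i\propto G_i^{-3}$, the quantity $\bar G$ is bounded. By Theorem 1, the condition $\Delta_{\mathbf S}\gg\sqrt{\log(sp/d)/n}$ then suffices when $d=o(p)$. This rate has neither the factor $\log n$ in (1) nor the term $\log n$ in the rate that Kim and Shin obtain for their score. With equal weights, Theorem 2(3) shows that the factor cannot be removed.

## 4. Discussion

Fusion reduces the effective number of slices from $\max_iG_i$ to $\Gamma$, and in high enough dimensions the fused filter is exactly minimax. Errors in the response quantiles are shared by all covariates, so they contribute an additive term with no factor $\log p$. Spare room in the screening set reduces that term by a factor of order $\sqrt{\log(ed/s)}$, and no further reduction is possible in the setting of Theorem 3.

We have not found the optimal cost of unknown quantiles for arbitrary weights, nor the limiting success probability when $L\asymp\nu\log p$. The constant $C_0$ is not optimized. The advantage of the list filter is asymptotic, and we make no claim about its numerical performance.

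## Appendix: Technical proofs

We write $P$ for the law of one observation and $P_n$ for the empirical measure. Put
$$
a=\log s,\qquad b=\log\frac{p-s}{d-s+1},\qquad\lambda=\log\frac{sp}{d}.
$$
Since $s\le d\le s(d-s+1)$ and $d<p$, both $a$ and $b$ lie in $[0,\lambda]$.

**Proof of Lemma 1.** (a) Let $G=G_{\min}$ and $q(u)=F_j(x\mid Y=F_Y^{-1}(u))$. By (C2), $|q(u)-q(u')|\le\Delta_{\mathbf S}/8$ whenever $|u-u'|<2/G$. Any two slices are translates of each other by less than one. This translation can be made in $\lceil G/2\rceil$ steps, each shorter than $2/G$. Averaging over a slice gives $K_j(G)\le\lceil G/2\rceil\Delta_{\mathbf S}/8<\Delta_{\mathbf S}$. But (C1) requires $K_j(G)\ge\Delta_{\mathbf S}$ for $j\in\mathbf S$.

(b) After monotone transformations, $F_j(x\mid y)=\Phi\{(x-cy)/\sqrt{1-c^2}\}$. Fix $y_1$ with $\Pr(Y\ge y_1)\le2/G_{\min}$. Then $\sup_x|F_j(x\mid y_1)-F_j(x\mid y_2)|\to1$ as $y_2\to\infty$, whereas $\Delta_{\mathbf S}/8\le1/8$. ∎

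**Proof of Lemma 2.** Let $H$ be the piecewise linear function with $H(0)=H(1)=0$ and $H(r/(n+1))=U_{(r)}-r/(n+1)$. Represent $U_{(r)}=T_r/T_{n+1}$, where the $T_r$ are partial sums of independent standard exponentials. Then $H$ is independent of $T_{n+1}$. With $M_r=T_r-r$,
$$
T_{n+1}H\Bigl(\frac r{n+1}\Bigr)=M_r-\frac r{n+1}M_{n+1}.
$$
We have $EM_h^4\le9h^2$. By Doob's inequality, the oscillation of the right side over $h$ consecutive steps has $L^4$ norm at most $C\sqrt h$. Independence and $\|T_{n+1}\|_4\ge n+1$ give the bound $C\sqrt h/(n+1)$ for $H$.

An interval $I$ with $|I|\ge1/(n+1)$ is covered by at most $3(n+1)|I|$ steps. A shorter interval is covered by two steps, and linearity gives the bound $C|I|$ there. In both cases,
$$
E(\operatorname{osc}_IH)^4\le C_1^2|I|^2/n^2
$$
for a universal $C_1$.

Call a closed dyadic interval *rough* if $\operatorname{osc}_IH>\epsilon$. The expected number of rough intervals is at most
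$$
\sum_{h\ge0}\min\Bigl\{2^h,\frac{C_1^22^{-h}}{n^2\epsilon^4}\Bigr\}\le\frac{4C_1}{n\epsilon^2}.
$$
Set $k=\lfloor\log_{13}m\rfloor$ and $\epsilon^2=4C_1/\{\alpha n(k+1)\}$. By Markov's inequality, with probability at least $1-\alpha$ the number $i$ of rough intervals is at most $k$. The parent of a rough interval is rough, so bisecting all rough intervals partitions $[0,1]$ into $i+1$ intervals that are not rough.

On each of these, replace $H$ by its value at the left endpoint, rounded down to $\epsilon\mathbb Z$. The resulting step function $\tilde H$ is within $2\epsilon$ of $H$. It starts at zero, and its jumps belong to $\{-\epsilon,0,\epsilon\}$. There are at most $4^i$ binary trees with $i$ internal nodes, so at most $\sum_{i\le k}12^i\le13^k\le m$ such functions exist.

For each of them, form the sequence $r/(n+1)+\tilde H(r/(n+1))$, take its running maximum, and truncate it to $[0,1]$. These vectors constitute $\mathcal V$. The last two operations do not increase the uniform distance to the increasing sequence $(U_{(r)})$. Finally, $\log(em)\le4(k+1)$. ∎

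Theorem 1 rests on a bound that holds simultaneously for all slicings near the oracle slicing.

**Lemma 3.** *Fix $\rho\ge0$. There are random variables $Z_1,\dots,Z_p\ge0$ such that, almost surely,*
$$
|\hat K_j^v-K_j|\le Z_j+2Z_1+4\rho\bar G\tag{2}
$$
*for all $j$ and all position vectors with $\max_r|v_r-U_{(r)}|\le\rho$. Moreover, $\Pr\{Z_j>\beta(z)\}\le e^{-z}$ for $z>0$, where*
$$
\beta(z)=\sqrt{\frac{\Gamma z}{n}}+C\Bigl(\frac\Lambda{\sqrt n}+\bar G\rho+\frac{\bar Gz}n\Bigr).
$$

**Proof of Theorem 1.** Call $j\notin\mathbf S$ *exceptional* if $Z_j>\beta(b+t)$. The expected number of exceptional indices is at most $(d-s+1)e^{-t}$. By Markov's inequality and a union bound, with probability at least $1-3e^{-t}$ all of the following hold:

- at most $d-s$ indices are exceptional;
- $Z_j\le\beta(a+t)$ for every $j\in\mathbf D$;
- $Z_1\le\beta(t)$.

On this event, let $j\in\mathbf D$, let $j'\notin\mathbf S$ be nonexceptional, and let $v$ be as in Lemma 3. Then
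$$
\hat K_j^v-\hat K_{j'}^v\ge\delta-\beta(a+t)-\beta(b+t)-4\beta(t)-8\rho\bar G.
$$
For $C_0$ large enough, this is positive when $\delta\ge\delta(d,t)+C\bar G\rho$. In that case only members of $\mathbf S$ and exceptional indices can have a statistic as large as $\hat K_j^v$. There are at most $d$ of these, so $\mathbf D\subset\hat{\mathbf D}^v(d)$ for every such $v$.

Part (1) is the case $\rho=0$. For part (2), take $\rho=\sqrt{t/(2n)}$. The Dvoretzky–Kiefer–Wolfowitz inequality [Massart (1990)] gives
$$
\Pr\bigl(\max_r|r/n-U_{(r)}|>\rho\bigr)\le2e^{-2n\rho^2}=2e^{-t}.
$$
For part (3), replace $d$ by $\lfloor d/m\rfloor$ and take $\rho$ from Lemma 2. ∎

The choice of $\rho$ in part (2) also gives, for every law, every $j$ and $1\le t\le n$,
$$
\Pr\bigl(|\hat K_j-K_j|>C\bar G\sqrt{t/n}\bigr)\le4e^{-t}.\tag{3}
$$

**Proof of Lemma 3.** We use two published inequalities.

First, let $Z=\sup_f(P_n-P)f$ over a countable class with $|f-Pf|\le B$ and $\operatorname{Var}f\le V$. Bousquet (2002) shows that with probability at least $1-e^{-z}$,
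$$
Z\le EZ+\sqrt{\frac{2z(V+2B\,EZ)}n}+\frac{Bz}{3n}\le2EZ+\sqrt{\frac{2Vz}n}+\frac{4Bz}{3n}.\tag{4}
$$
Second, for a class of axis-parallel rectangles $R$ in the plane with $P(R)\le\pi\le1$,
$$
E\sup_R|(P_n-P)R|\le C\Bigl\{\sqrt{\frac{\pi\log(e/\pi)}n}+\frac{\log(e/\pi)}n\Bigr\}.\tag{5}
$$
This is the maximal inequality for VC classes; see Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1).

*The tail bound.* Put $\xi_x=1(X_j\le x)-1/2$. Let $Z_j=\sup_f(P_n-P)f$, where $f$ ranges over the functions
$$
f=\sum_iw_iG_i\{1_{A_i}(U)-1_{B_i}(U)\}\,\xi_{x_i}.\tag{6}
$$
Here $x_i\in(-\infty,\infty]$, and $A_i,B_i$ are possibly empty intervals of the form $(c,c']$ with length at most $1/G_i+2\rho$. Restricting to rational parameters does not change the supremum.

We have $|f|\le\frac12\sum_iw_iG_i1_{A_i\cup B_i}(U)\le\bar G/2$. The set $(A_i\cup B_i)\cap(A_k\cup B_k)$ has length at most $2/\max(G_i,G_k)+4\rho$. Therefore
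$$
Pf^2\le\frac14\sum_{i,k}w_iw_kG_iG_k\Bigl\{\frac2{\max(G_i,G_k)}+4\rho\Bigr\}=\frac\Gamma2+\rho\bar G^2.
$$
Each $1_A(U)\xi_x$ is a linear combination of two indicators of rectangles in $(U,X_j)$. Apply (5) with $\pi=\min(1,1/G_i+2\rho)$, and use $G_i\log G_i\le n$, to get
$$
EZ_j\le C\sum_iw_iG_i\Bigl\{\sqrt{\frac{\log G_i}{nG_i}}+\rho+\frac{\log G_i}n\Bigr\}\le C\Bigl(\frac\Lambda{\sqrt n}+\bar G\rho\Bigr).
$$
The tail bound follows from (4) with $B=\bar G$, because
$$
\sqrt{(\Gamma+2\rho\bar G^2)z/n}\le\sqrt{\Gamma z/n}+\bar G\rho+\bar Gz/(2n).
$$

*Proof of (2).* Almost surely the $U_{(r)}$ are distinct and lie in $(0,1)$. For $G=G_i$, set $c_0=0$, $c_G=1$ and
$$
c_l=\max\bigl(\{0,\ l/G-\rho\}\cup\{U_{(r)}:v_r\le l/G\}\bigr),\qquad0<l<G.
$$
The $c_l$ are nondecreasing and $|c_l-l/G|\le\rho$. By monotonicity of $v$, for $0<l<G$ we have $v_r\le l/G$ exactly when $U_{(r)}\le c_l$. So slice $l$ consists of the observations with $U\in A_{i,l}=(c_{l-1},c_l]$, and $|A_{i,l}\triangle I_{G_i,l}|\le2\rho$.

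Choose a triple $(l_i,l_i',x_i)$ for each $i$. The quantities $\hat K_j^v$ and $K_j$ are the suprema, over all such choices, of
$$
\hat T=\sum_iw_i\{\hat F^v_{j,G_i,l_i}(x_i)-\hat F^v_{j,G_i,l_i'}(x_i)\}
$$
and of its population counterpart $T$. Let $f$ be the function (6) with $A_i=A_{i,l_i}$ and $B_i=A_{i,l_i'}$. Replacing these intervals by $I_{G_i,l_i}$ and $I_{G_i,l_i'}$ turns $Pf$ into $T$. Hence $|Pf-T|\le2\rho\bar G$. Also $|P_nf-Pf|\le Z_j$, since the class (6) is closed under change of sign.

For a slice $A$ with empirical distribution function $\hat F$, we have $P_n(1_A\xi_x)=\{\hat F(x)-1/2\}P_n1_A$, even if the slice is empty. Thus
$$
\bigl|\hat F(x)-\tfrac12-G_iP_n(1_A\xi_x)\bigr|\le\tfrac12|1-G_iP_n1_A|\le G_i\rho+\tfrac12G_i|(P_n-P)1_A|.
$$
It follows that
$$
|\hat T-P_nf|\le2\rho\bar G+\sum_iw_iG_i\max_l|(P_n-P)1_{A_{i,l}}|\le2\rho\bar G+2Z_1.
$$
For the last step, take $x_i=\infty$ and one of $A_i,B_i$ empty in (6). Adding the three bounds and taking suprema proves (2). ∎

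**Proof of Theorem 2.** Since $d=o(p)$, we have $b\to\infty$ and $a+b\ge\lambda-o(1)$. Hence $\delta^*\asymp\sqrt{\Gamma\lambda/n}$ and $\bar G\lambda/n=o(\delta^*)$. Part (2) follows from Theorem 1 by letting $t\to\infty$ slowly.

*Part (1): the laws.* Let $\delta=(1-\varepsilon)\delta^*$ and let $Y=U$ be uniform. Define
$$
h(u)=\sum_iw_iG_i\{1(u\le1/G_i)-1(u>1-1/G_i)\},\qquad g=\delta h/\Gamma.
$$
The function $h$ is nonincreasing, $\int h^2=2\Gamma$, and $\|g\|_\infty\le\delta\bar G/\Gamma\to0$.

Given $U$, let the $X_j$ be independent and $\{0,1\}$-valued. Let $\Pr(X_j=0\mid U)$ equal $\{1+g(U)\}/2$ for $j\in\mathbf S$ and $1/2$ otherwise. The density of $Y$ given $\mathbf X$ is proportional to $\prod_{j\in\mathbf S}\{1+(-1)^{X_j}g(y)\}$, so $\mathbf D=\mathbf S$. By monotonicity, the first and last slices realize each $K_j(G_i)$. Thus $K_j=\frac12\int gh=\delta$ on $\mathbf S$, and $K_j=0$ elsewhere.

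*Change of measure.* Chebyshev's inequality gives
$$
\tfrac12\sum_rg(U_r)^2=\{1+o(1)\}\,n\delta^2/\Gamma
$$
on a set of response samples with probability tending to one. Condition on such a sample.

For $\theta\in[0,1]$, let $Q_\theta$ be the law of a column of $n$ independent binary entries, the $r$th being zero with probability $\{1+\theta g(U_r)\}/2$. Attach an independent uniform variable to each column to break ties. Put $H=(\theta-\theta')^2n\delta^2/\Gamma$. Since $\|g\|_\infty\to0$, Taylor expansion shows that $\log(dQ_\theta/dQ_{\theta'})$ has mean $\{1+o(1)\}H$ and variance $\{2+o(1)\}H$ under $Q_\theta$.

Fix $\pi\in(0,1)$. By Chebyshev's inequality, this log-likelihood ratio exceeds its mean by more than $\sqrt{2/\pi}$ standard deviations with $Q_\theta$-probability at most $\pi/2$. Consequently, if $H\to\infty$,
$$
Q_\theta(A)\ge\pi\quad\Longrightarrow\quad Q_{\theta'}(A)\ge e^{-\{1+o(1)\}H}.\tag{7}
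$$

*The Bayes rule.* Give $\mathbf S$ the uniform prior on sets of size $s$. Its posterior is proportional to the product over $j\in\mathbf S$ of the likelihood ratios $dQ_1/dQ_0$ of the columns. The posterior probability that a given set contains $\mathbf S$ is therefore maximized by keeping the $d$ columns with the largest ratios. It suffices to show that this rule fails with probability tending to one.

Order columns by likelihood ratio and then by the attached uniform variable. Let $A$ be an upper set in this order. The rule fails if some column in $\mathbf S$ lies outside $A$ and at least $d-s+1$ columns outside $\mathbf S$ lie in $A$. By passing to subsequences, we may assume that $a\to\infty$ or that $a$ is bounded.

If $a\to\infty$, take $\theta=\sqrt b/(\sqrt a+\sqrt b)$ and choose $A$ with $Q_\theta(A)=1/2$. The values of $H$ for $\theta'=0$ and $\theta'=1$ are $(1-\varepsilon)^2b$ and $(1-\varepsilon)^2a$. By (7), eventually
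$$
Q_0(A)\ge e^{-(1-\varepsilon)b},\qquad Q_1(A^c)\ge e^{-(1-\varepsilon)a}.
$$
The two relevant counts are binomial, with means at least $(d-s+1)e^{\varepsilon b}$ and $e^{\varepsilon a}$. So the rule fails with probability tending to one.

If $a$ is bounded, take $\theta=1$ and choose $A$ with $Q_1(A)=\pi$. The same bound on $Q_0(A)$ holds, since $(\sqrt a+\sqrt b)^2\sim b$. The success probability is then at most $\pi+o(1)$, and $\pi$ is arbitrary.

*Part (3).* Let $X_1$ be binary with
$$
\Pr(X_1=0\mid U)=\tfrac12+\tfrac12(1-\varepsilon)\delta^*\operatorname{sign}(\tfrac12-U),
$$
and let the other covariates be independent fair bits. Then $\mathbf D=\{1\}$ and $K_1(G)=(1-\varepsilon)\delta^*$ for every $G\ge2$.

Let $A$ be the set of columns whose fused statistic exceeds $(1-2\varepsilon/3)\delta^*$. By (3), the first column lies outside $A$ with probability tending to one. Define $Q_1$ as above with $\delta=(1-\varepsilon/3)\delta^*$. By (3) again, $Q_1(A)\ge1/2$ with probability tending to one over the responses. Then (7) gives $Q_0(A)\ge e^{-(1-\varepsilon/3)b}$ eventually. Hence, with probability tending to one, at least $d$ other columns outrank the first. ∎

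The lower bounds in Theorem 3 need two more lemmas. The first makes scores sensitive to small changes in the law of $Y$. The second prescribes $\mathbf D$ at negligible statistical cost.

**Lemma 4.** *Use equal weights on $3,\dots,L$. Let $L\to\infty$, $1\le k=O(\sqrt L)$ and $0<\gamma\le1/(4L^2)$. For large $L$ there are numbers $c_1,\dots,c_k\ge\gamma L/(8k)$ and, for each $\sigma\in\{-1,1\}^k$, a distribution function $F_\sigma$ with density $f_\sigma$ on $(0,1)$ and a step function $q_\sigma:(0,1)\to[0,1]$, with these properties.*

*(a) $f_\sigma\ge1/2$, $\ \int(f_\sigma-1)^2=8\gamma^2k^2$, and $|F_\sigma(y)-y|\le\gamma$ on $(0,1)$.*

*(b) If $Y$ has density $f_\sigma$ and $B$ is binary with $\Pr(B=0\mid Y)=q_{\sigma'}(Y)$, then the fused score of $B$ is $\sum_ic_i1(\sigma_i=\sigma_i')$.*

**Lemma 5.** *Let $q_1,\dots,q_p:(0,1)\to[0,1]$ be step functions and let $\zeta>0$. There are conditional laws $\Pi_0$ and $\Pi_{\mathbf S}$ of $\mathbf X$ given $Y$, one for each nonempty $\mathbf S$, with these properties.*

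*(a) For every $y$, $\Pi_{\mathbf S}(\cdot\mid y)$ is within $\zeta$ of $\Pi_0(\cdot\mid y)$ in total variation.*

*(b) If $Y$ has any positive density on $(0,1)$, then under $\Pi_{\mathbf S}$ we have $\mathbf D=\mathbf S$. Moreover, each $K_j(G)$ is within $\zeta$ of its value for a binary variable $B$ with $\Pr(B=0\mid Y)=q_j(Y)$.*

**Proof of Theorem 3.** *Upper bounds.* Here $\Gamma\asymp\bar G\asymp L$, $\Lambda\le\sqrt{L\log L}$ and $b\asymp\lambda\asymp\log p$. Part (1) and the first claim of part (2) follow from Theorem 2(2). If $L\gtrsim\log p$, the requirement in Theorem 1(2) is $O(L/\sqrt n)$ for fixed $t$. This proves sufficiency in part (2).

For the list filter, let $d'=\lfloor d/m\rfloor$. If $m\ge2$, then $d'\ge2s$ and $d'-s+1\ge d/(2m)$. Replacing $d$ by $d'$ therefore increases $b$ by at most $\log(2m)\le\sqrt L+1$. Also $\log(em)\asymp\min(\nu,\sqrt L)$ and $\Lambda=O(L^{3/4})$. For fixed $t$ and $\alpha$, the requirement in Theorem 1(3) is at most
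$$
\{1+o(1)\}\delta^*+O\Bigl(\frac{L^{3/4}}{\sqrt n}+\frac L{\sqrt{n\nu}}\Bigr).
$$
Note that $\nu\le1+\log p$. If $L=o(\nu\log p)$, then $\sqrt L=o(\log p)$, and the display equals $\{1+o(1)\}\delta^*$. If $L\gtrsim\nu\log p$, then $\nu=O(\sqrt L)$, and the display is $O(L/\sqrt{n\nu})$. Let $t\to\infty$ and $\alpha\to0$ slowly to finish.

*Necessity in part (2).* We have $L\to\infty$. By passing to a subsequence and enlarging the gap, it suffices to treat $\delta=ML/\sqrt n$ for a fixed $M$. Apply Lemma 4 with $k=1$ and $\gamma=M'/\sqrt n$, where $M'$ is a constant chosen below. This is allowed because $L=o(n^{1/4})$.

Apply Lemma 5 with $\mathbf S=\{1,\dots,s\}$ and $\zeta=\delta/2$. Take $q_j(y)=\frac12+\delta\operatorname{sign}(\frac12-y)$ for $j\in\mathbf S$, and $q_j=q_-$ otherwise. Let $P_\pm$ combine the density $f_\pm$ with $\Pi_{\mathbf S}$. Under either density, the binary variables indexed by $\mathbf S$ have score $2\delta$ for every $G\ge3$. Under $f_+$ the other binary variables have score zero. So $P_+$ satisfies (C1) with $\Delta_{\mathbf S}\ge\delta$.

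Under $P_-$, every $j\notin\mathbf S$ satisfies
$$
K_j-K_1\ge(M'/8-3M)L/\sqrt n.
$$
By (3), there is a universal $C_2$ such that each event $|\hat K_j-K_j|\le C_2L/\sqrt n$ has probability at least $0.9$. By Markov's inequality, with probability at least $0.7$ this event holds for $j=1$ and for at least $(p-s)/2\ge d$ indices outside $\mathbf S$. Choosing $M'$ with $M'/8-3M>2C_2$ gives $P_-(1\notin\hat{\mathbf D})\ge0.7$.

The two laws differ only in the density of $Y$, and $\int f_-^2/f_+\le1+64\gamma^2$. The Cauchy–Schwarz inequality yields
$$
P_+(1\notin\hat{\mathbf D})\ge0.49\,e^{-64M'^2}.
$$
Thus the filter is not sure at $\delta$.

*Lower bound in part (3).* Again $L\to\infty$. Fix $A\ge2$ and put
$$
J=\lceil A(d/s)^{1+\kappa}\rceil,\qquad k=\lceil8\log J\rceil,\qquad\gamma=64\delta/L.
$$
Then $k=O(\nu)=O(\sqrt L)$ and $\gamma=o\{(n\nu)^{-1/2}\}$, so Lemma 4 applies.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ occupies at most a fraction $e^{-k/8}$ of $\{-1,1\}^k$. Greedy selection gives $J$ words at pairwise distances greater than $k/4$. Since $Js\le2Ap^{1-\kappa^2}\le p$ eventually, we can assign disjoint sets $\mathbf S_\sigma$ of $s$ covariates to these words.

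Apply Lemma 5 with $q_j=q_\sigma$ on $\mathbf S_\sigma$, $q_j=1/2$ for the remaining covariates, and $\zeta=\min(\delta/2,n^{-2})$. Let $P_\sigma$ combine $f_\sigma$ with $\Pi_{\mathbf S_\sigma}$. Under this law $\mathbf D=\mathbf S_\sigma$, and the gap is at least
$$
\frac k4\cdot\frac{\gamma L}{8k}-2\zeta\ge\delta.
$$
Hence $P_\sigma\in\mathcal P(s,\delta)$.

Let $P_0$ combine the uniform density with $\Pi_0$. The output $\tilde{\mathbf D}$ of any procedure contains at most $d/s$ of the sets $\mathbf S_\sigma$. So for some $\sigma$,
$$
P_0(\mathbf S_\sigma\subset\tilde{\mathbf D})\le\frac d{sJ}\le A^{-1}e^{-\kappa(\nu-1)}.
$$
Replacing $\Pi_{\mathbf S_\sigma}$ by $\Pi_0$ changes the law of the sample by at most $n\zeta$ in total variation. Lemma 4(a) and the Cauchy–Schwarz inequality then give
$$
P_\sigma(\mathbf D\subset\tilde{\mathbf D})\le n\zeta+\bigl\{A^{-1}e^{8n\gamma^2k^2-\kappa(\nu-1)}\bigr\}^{1/2}.
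$$
Since $n\gamma^2k^2=o(\nu)$, the upper limit is at most $\sqrt{e/A}$. Let $A\to\infty$. ∎

**Proof of Lemma 4.** Divide $(0,1)$ into $k$ equal blocks. Assign each integer $G\in(L/2,L]$ to a block $i(G)$, so that every block receives at least $L/(4k)$ integers.

The middle quarter of block $i(G)$ contains at least $G/(4k)-1\gtrsim\sqrt L$ fractions $l/G$ with consecutive numerators. Let $\omega$ be the number of distinct prime factors of $G$. By inclusion–exclusion, any $H$ consecutive integers include at least $H2^{-\omega}-2^\omega$ that are coprime to $G$. The divisor bound gives $2^\omega=G^{o(1)}$. For large $L$ we can therefore choose such a fraction $u_G$ in lowest terms.

Because $2G>L$, the number $u_G$ is a cut level only of the partition into $G$ slices. Every other cut level of any partition is at distance at least $L^{-2}\ge4\gamma$ from it.

Let $\psi(z)=\min\{4z,1,4(1-z)\}$. On block $i$, define
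$$
F_\sigma(y)=y-\gamma\sigma_i\psi(ky-i+1).
$$
Part (a) follows from $4\gamma k\le1/2$ and $\int_0^1(\psi')^2=8$. For large $L$, the interval $[u_G-2\gamma,u_G+2\gamma]$ lies in the middle half of its block. There $f_\sigma=1$, and $F_\sigma^{-1}(u_G)=u_G+\gamma\sigma_{i(G)}$.

Define
$$
\phi_\sigma(y)=\sum_{L/2<G\le L}\bigl(\gamma-|y-u_G-\gamma\sigma_{i(G)}|\bigr)_+,\qquad q_\sigma=\frac12+\frac12\frac{d\phi_\sigma}{dy}.
$$
The summands are positive on disjoint intervals, so $0\le q_\sigma\le1$. In the setting of (b),
$$
\Pr(B=0,\ Y\le y)=\tfrac12F_\sigma(y)+\tfrac12\phi_{\sigma'}(y).
$$
At a cut level $u$, the value $\phi_{\sigma'}(F_\sigma^{-1}(u))$ is $\gamma$ if $u=u_G$ for some $G$ with $\sigma_{i(G)}=\sigma'_{i(G)}$, and zero otherwise.

For such a $G$, the conditional probability of $B=0$ is $1/2\pm G\gamma/2$ on the two slices adjacent to $u_G$, and $1/2$ on the others. The score for this partition is $G\gamma$. For every other partition it is zero. This proves (b) with
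$$
c_i=\frac\gamma{L-2}\sum_{G:\,i(G)=i}G\ge\frac{\gamma L}{8k}.\qquad∎
$$

**Proof of Lemma 5.** Partition $(0,1)$ into $M\ge2$ intervals on whose interiors all $q_j$ are constant. Let $W\in\{0,\dots,M-1\}$ index the interval containing $Y$, and let $q_j[w]$ be the value of $q_j$ on interval $w$.

Fix $\tau\in(0,1)$. A *noisy copy* of an index equals that index with probability $1-\tau$, and is otherwise drawn uniformly. For $j\in\mathbf S$, let the $W_j$ be conditionally independent noisy copies of $W$. For $j\notin\mathbf S$, let them be conditionally independent noisy copies of $W_{\min\mathbf S}$.

Given all these, draw independent bits $B_j$ with $\Pr(B_j=0)=q_j[W_j]$, and independent $V_j$ uniform on $\{0,\dots,R-1\}$. Set
$$
X_j=M(RB_j+V_j)+W_j.
$$
This defines $\Pi_{\mathbf S}$. Define $\Pi_0$ in the same way with every $W_j=W$. The total variation distance between the two is at most $p\tau$.

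The value of $X_j$ determines $(B_j,V_j,W_j)$, and under $\Pi_{\mathbf S}$ the support of $\mathbf X$ is a finite product set. If $f$ is the density of $Y$, the density of $Y$ given $\mathbf X$ is proportional to
$$
f(y)\prod_{j\in\mathbf S}\bigl[\tau/M+(1-\tau)1\{W_j=W(y)\}\bigr].
$$
It does not involve $X_j$ for $j\notin\mathbf S$. For $j\in\mathbf S$, changing $W_j$ from $w$ to $w'$ changes the posterior odds of those two intervals. Hence $\mathbf D=\mathbf S$.

Under $\Pi_0$, the variable $X_j'=M(RB_j+V_j)$ has the same scores as $B_j$, because $V_j$ is independent noise and the ranges for $B_j=0$ and $B_j=1$ are separated. The events $\{X_j\le x\}$ and $\{X_j'\le x\}$ differ only if $RB_j+V_j=\lfloor x/M\rfloor$. Given $Y$, this has probability at most $1/R$. Passing from $\Pi_0$ to $\Pi_{\mathbf S}$ changes each conditional distribution function of $X_j$ by at most $2\tau$.

Each score therefore differs from the binary score by at most $2/R+4\tau$. Choose $R$ and $\tau$ so that this quantity and $p\tau$ are both at most $\zeta$. ∎
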